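\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\ws}{\hat{w}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the error estimate for sparse data-driven quadrature rules via splitting of the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short proof of the \textit{a priori} error estimate of Manucci, Aguado and Borzacchiello for sparse quadrature rules trained on data compressed by a truncated singular value decomposition. We split the difference between the full and the sparse weights into its retained and discarded modes. The estimate then follows from one identity with three terms, with no auxiliary lemma and with a smaller compression term. The original paper states its residual constraint in one normalization and uses it in another. Our proof covers both. Two examples show that the new bound is attained and that the normalizations must be distinguished.
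\end{abstract}

{\bf Keywords:} Sparse quadrature rules, parametrized integrals, truncated singular value decomposition, a priori error estimates.

\section{Background and motivations}

We are concerned with the error made when the integrals
\begin{equation*}
I_k(\mu)=\int_\Omega f_k(x;\mu)\,\mathrm{d}x,\qquad k\in\mathbb{K}=\{1,\dots,K\},\quad \mu\in\cD,
\end{equation*}
are computed by a \textit{sparse} quadrature rule. Such a rule keeps a few nodes of an accurate \textit{full} rule, and its weights are fitted to the integrands at finitely many training parameters. It is then used at other parameters, for instance in the online phase of a reduced basis method, so one needs an estimate that is uniform over $\cD$.

Patera and Yano \cite{PY} gave such an estimate for rules obtained by linear programming. Manucci, Aguado and Borzacchiello \cite{MAB} compute the weights by $\ell^p$-quasi-norm minimization, after compressing the data with a truncated singular value decomposition (SVD). Their main theorem, \cite[Theorem~2]{MAB}, adds the effect of the compression to the estimate of \cite{PY}. Its proof goes through a lemma on arbitrary linear combinations of the training integrands. The error is divided into five terms, two of which are reduced by repeated use of H\"older's inequality to the formula for the total projection error of the SVD. The theorem is then obtained by a particular choice of the combination.

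The proof below needs neither the lemma nor the projection error formula, and it never treats the two rules separately. It projects a single vector, the difference of the weights. The tools are standard, and two ideas are borrowed. The comparison with the nearest training parameter comes from \cite{PY,MAB}. Writing the training residual as the data matrix applied to the difference of the weights is also the starting point of Hern\'andez, Bravo and Ares de Parga \cite[Section~3.1]{HBA} and of Liljegren-Sailer \cite[Theorem~6.1]{LS}, who relate the error on the training data to the compression error. All references to \cite{MAB} are to its arXiv text.

\section{Problem formulation}

The full rule has nodes $x_1,\dots,x_{\cN}$ and weights $w\in\mathbb{R}^{\cN}$. Let $y\in\mathbb{R}^{\cN}$ be the vector $\ws$ of sparse weights, extended by zero at the unused nodes. With $g_k(\mu)=(f_k(x_i;\mu))_{i=1}^{\cN}$, the two rules are
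\begin{equation*}
I_k^{\text{full}}(\mu)=\ip{g_k(\mu)}{w},\qquad I_k^{\text{sparse}}(\mu)=\ip{g_k(\mu)}{y}.
\end{equation*}
As in the error analysis of \cite{MAB}, the weights satisfy
\begin{equation}\label{eq:mass}
w_i\ge0,\quad y_i\ge 0,\qquad \sum_i y_i\le\sum_i w_i=|\Omega|.
\end{equation}
The training parameters $\mu_m\in\cD$, $m\in\mathbb{M}=\{1,\dots,N^{\text{train}}\}$, give the snapshots $\phi_{k,m}=g_k(\mu_m)$. The data matrix $A$ has $J=K N^{\text{train}}+1$ rows, namely the snapshots and the vector $(1,\dots,1)$.

\subsection{Compression by truncated SVD}

Let $A^T=USV^T$ be a thin SVD, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\zeta_1,\zeta_2,\dots$ be the orthonormal columns of $U$. We put $\sigma_n=0$ for $n>\min\{J,\cN\}$. Since $V$ has orthonormal columns,
\begin{equation}\label{eq:svd}
\|Av\|_2^2=\sum_n\sigma_n^2\ip{\zeta_n}{v}^2\qquad\forall v\in\mathbb{R}^{\cN}.
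\end{equation}
The first $\cR$ modes are retained, where $1\le\cR\le\min\{J,\cN\}$, and $\Pi$ denotes the orthogonal projector onto their span.

\subsection{The residual constraint}

The sparse rule must integrate the retained modes up to a tolerance $\epsilon_1$. This requirement appears in \cite{MAB} in two forms:
\begin{align}
\max_{1\le n\le\cR}|\ip{\zeta_n}{w-y}|&\le\epsilon_1,\tag{C1}\label{C1}\\
\Big(\sum_{n=1}^{\cR}\sigma_n^2\ip{\zeta_n}{w-y}^2\Big)^{1/2}&\le\epsilon_1.\tag{C2}\label{C2}
\end{align}
Condition \eqref{C1} is the one used in the proof, in the estimate of the term $\mathbf{B}$ of \cite[Lemma~1]{MAB}. Condition \eqref{C2} is the constraint $\|\tilde Ay-\tilde b\|_2\le\epsilon_1$ of the minimization problem in \cite[Section~3.3]{MAB}. It implies \eqref{C1} when $\sigma_{\cR}\ge1$, but not in general, so we treat both. No minimality of $y$ is assumed.

\section{Error Analysis}

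\begin{theorem}\label{thm}
Let
\begin{equation*}
\Delta=\sup_{\mu\in\cD}\,\min_{m\in\mathbb{M}}\|\mu-\mu_m\|_2,\qquad
S_f=\max_{k\in\mathbb{K},\,m\in\mathbb{M}}\ \sum_{n=1}^{\cR}|\ip{\phi_{k,m}}{\zeta_n}|.
\end{equation*}
Assume \eqref{eq:mass} and the Lipschitz condition
\begin{equation}\label{eq:lip}
\|g_k(\mu')-g_k(\mu'')\|_\infty\le L_f\|\mu'-\mu''\|_2\qquad\forall k\in\mathbb{K},\ \forall\mu',\mu''\in\cD.
\end{equation}
Assume either \eqref{C1} and set $C=S_f$, or \eqref{C2} and set $C=1$. Then, for every $\mu\in\cD$,
\begin{equation}\label{eq:new}
\max_{k\in\mathbb{K}}|I_k^{\text{\rm full}}(\mu)-I_k^{\text{\rm sparse}}(\mu)|
\le\sigma_{\cR+1}\|w-y\|_2+\epsilon_1C+2|\Omega|L_f\Delta.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k$ and $\mu$, and let $\mu_m$ be a training parameter nearest to $\mu$. With $\phi=\phi_{k,m}$ and $z=w-y$,
\begin{equation*}
I_k^{\text{full}}(\mu)-I_k^{\text{sparse}}(\mu)=\ip{\phi}{z-\Pi z}+\ip{\phi}{\Pi z}+\ip{g_k(\mu)-\phi}{z}.
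\end{equation*}
We bound the three terms in absolute value.

The first is an entry of $A(z-\Pi z)$, whose Euclidean norm is at most $\sigma_{\cR+1}\|z\|_2$ by \eqref{eq:svd}.

The second equals $\sum_{n\le\cR}\ip{\phi}{\zeta_n}\ip{\zeta_n}{z}$, so it is at most $\epsilon_1S_f$ under \eqref{C1}. It is also an entry of $A\Pi z$, so by \eqref{eq:svd} it is at most $\epsilon_1$ under \eqref{C2}.

The third is at most $\|g_k(\mu)-\phi\|_\infty\|z\|_1\le L_f\Delta\cdot2|\Omega|$ by \eqref{eq:lip} and \eqref{eq:mass}.
\end{proof}

Condition \eqref{eq:lip} is the Lipschitz hypothesis of \cite{MAB} restricted to the nodes. Since $\|w-y\|_2\le\|w\|_2+\|\ws\|_2$ and $\sigma_{\cR+1}^2\le\sum_{i>\cR}\sigma_i^2$, the case \eqref{C1} gives
\begin{equation}\label{eq:old}
\begin{split}
\max_{k\in\mathbb{K}}|I_k^{\text{full}}(\mu)-I_k^{\text{sparse}}(\mu)|
\le{}&(\|w\|_2+\|\ws\|_2)\Big(\sum_{i=\cR+1}^{J}\sigma_i^2\Big)^{1/2}\\
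&+\epsilon_1S_f+2|\Omega|L_f\Delta,
\end{split}
\end{equation}
which is the estimate of \cite[Theorem~2]{MAB}.

We add two comments on the hypotheses. First, under \eqref{C2} Theorem~\ref{thm} gives \eqref{eq:old} whenever $S_f\ge1$, and shows that the factor $S_f$ can be removed. For $S_f<1$, inequality \eqref{eq:old} can be false under \eqref{C2} (Section~\ref{sec:counter}), and \eqref{eq:new} is its correction. This exception disappears if $S_f$ is evaluated by the formula at the end of \cite[Section~4]{MAB}, where the maximum runs over all rows of $A$, including the constant one. Call that value $\bar S_f$. The constant row forces $\sigma_1\ge\sqrt{\cN}$, so
\begin{equation*}
\bar S_f\ge\|A\zeta_1\|_\infty\ge\sigma_1/\sqrt{J}\ge\sqrt{\cN/J}.
\end{equation*}
In the underdetermined setting $J<\cN$ of \cite[Section~2]{MAB} we thus have $\bar S_f\ge\max\{1,S_f\}$, and \eqref{eq:old} holds with $\bar S_f$ under either constraint.

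Second, \eqref{eq:mass} was used only to bound $\|z\|_1$. If a solver does not enforce $\sum_iy_i\le|\Omega|$ exactly, the same proof gives \eqref{eq:new} with $|\Omega|+\|y\|_1$ in place of $2|\Omega|$.

\section{Examples}

We give two examples, neither of which is needed for the proof above. Both use the four-point midpoint rule on $\Omega=[0,1]$, so $w=\frac14(1,1,1,1)$. We take $K=1$ and $\cD=\{\mu_1\}$, so that $\Delta=0$. For $0<s<1$, let the integrand be $s/2$ on $[0,\frac12]$ and $-s/2$ elsewhere. The rows of $A$ are $s\zeta_2$ and $2\zeta_1$, where
\begin{equation*}
\zeta_1=\tfrac12(1,1,1,1),\qquad\zeta_2=\tfrac12(1,1,-1,-1).
\end{equation*}
Hence $\sigma_1=2$ and $\sigma_2=s$, and $S_f=s$ when $\cR=2$.

\subsection{Cases of equality}

Let $y=(\frac12,\frac12,0,0)$. Then $w-y=-\frac12\zeta_2$ and the error is $s/2$. For $\cR=1$, both constraints hold with $\epsilon_1=0$, and the error equals $\sigma_2\|w-y\|_2$. For $\cR=2$, condition \eqref{C1} holds with $\epsilon_1=1/2$ and condition \eqref{C2} with $\epsilon_1=s/2$. In both cases the error equals $\epsilon_1C$. So neither of the first two terms of \eqref{eq:new} can be multiplied by a constant smaller than one.

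\subsection{The role of the normalization}\label{sec:counter}

Let $\cR=2$ and $\epsilon_1=s/2$. The right-hand side of \eqref{eq:old} is then $s\epsilon_1$. The one-point rule $y=(1,0,0,0)$ satisfies \eqref{eq:mass} and \eqref{C2}, and its error is $\epsilon_1>s\epsilon_1$. Thus \eqref{C2} does not imply \eqref{eq:old} for any value of $S_f$ in $(0,1)$.

Minimality of $y$ does not help. Fix $0<p<1$, and let $y\ge0$ minimize $\sum_iy_i^p$ subject to \eqref{C2}, with or without the constraint $\sum_iy_i=1$. Comparison with the one-point rule gives $\sum_iy_i^p\le1$, hence $\sum_iy_i\le1$. By \eqref{C2},
\begin{equation*}
1-\frac s2\le\sum_iy_i\le\|y\|_\infty^{1-p}\sum_iy_i^p\le\|y\|_\infty^{1-p}.
\end{equation*}
The error is therefore
\begin{equation*}
\epsilon_1|y_1+y_2-y_3-y_4|\ge\epsilon_1\big(2\|y\|_\infty-1\big)\ge\epsilon_1\Big(2\big(1-\tfrac s2\big)^{1/(1-p)}-1\Big).
\end{equation*}
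The last bracket tends to $1$ as $s\to0$, so the error exceeds $s\epsilon_1$ for all small $s$.

\section{Conclusions}

The estimate of \cite{MAB} follows from one splitting of the difference of the weights, in which each term of the splitting gives one term of the bound. The argument replaces the tail of the singular values by the first discarded one. It also shows that the residual contributes $\epsilon_1S_f$ when the tolerance is imposed on the orthonormal modes, and $\epsilon_1$ when it is imposed on the modes scaled by their singular values. Only the constraints on the weights are used, so the result applies to any algorithm that enforces them.

\end{document}
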